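# A Trichotomy for Exact Risk-Sensitive Planning in Goal-Directed MDPs with Integer Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backward induction on the wealth level solves goal-directed Markov decision problems exactly for linear-plus-exponential utility functions. We determine all utility functions for which optimal values can be computed exactly, as fractions, in polynomial time. We fix a nondecreasing utility function of at most exponential growth and consider problems with rational probabilities, positive integer costs written in unary, and finite optimal values. There are three cases. If the utility function is rational-valued and its marginal utility is eventually a sum of exponentials whose bases satisfy a Perron condition, then backward induction runs in polynomial time. If nonconstant polynomial factors also occur, then deciding whether an action is optimal is EXPTIME-complete, even with unit costs and a fixed number of states. In every remaining case, some optimal values are irrational or exponentially long. No complexity-theoretic assumption is used. For rational parameters, the classification splits Bell's four families of one-switch utility functions into two tractable families and two intractable ones.

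**Keywords:** Backward Induction, Computational Complexity, Markov Decision Problem, One-Switch Utility Function, Planning, Utility Theory

## 1. INTRODUCTION

A planner with a nonlinear utility function generally needs to know how much it has already spent, and a goal-directed Markov decision problem (GDMDP) puts no bound on that amount. Linear and exponential utility functions avoid the difficulty because they have optimal stationary policies [5, 14]. They are also the only ones that standard dynamic programming on the states can optimize [13]. Liu and Koenig studied the one-switch utility functions $w-D\gamma^w$, first with an approximate method [11] and then with an exact one [12]. Their exact method finds a policy that is optimal below some wealth level threshold and extends it upward by backward induction. They proved finite termination and left two matters for future work: other utility functions and larger problems.

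We settle for which utility functions exact planning takes polynomial time, when costs are unary integers and values are to be returned as fractions. The utility function may be any nondecreasing function of at most exponential growth. Theorem 2 shows that a polynomial-time algorithm exists precisely when the utility function is rational-valued and its marginal utility is eventually a sum of exponentials with suitable bases. Whenever such an algorithm exists, backward induction is one. The number of switches does not decide the matter. What counts is how far away a switch can occur.

The positive part builds on [12] and on the lexicographic method of Feinberg and Shwartz for several discount factors [10], which takes polynomial time when the factors are well separated [1]. The main contribution is the converse. Earlier EXPTIME lower bounds concern particular objectives with a horizon [2] or weights [16] written in binary. Ours hold with unit costs and no horizon, because the utility function itself marks a distant wealth level. The simulation that starts at this mark borrows the common offset of Balaji et al. [2], the representation of signed numbers as differences of values used by Piribauer and Baier [15], and the stack encoding of Siegelmann and Sontag [17]. The remaining utility functions are excluded with tools from transcendental number theory.

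## 2. UTILITY FUNCTIONS

We take the initial wealth level to be zero and describe a utility function $U$ by the *loss* $L(x)=-U(-x)$ of having spent an integer amount $x\ge1$. The *marginal loss* is $\Delta L(x)=L(x+1)-L(x)$.

Suppose that a repair has cost you $x$ dollars so far. You can finish it for 2 more dollars, or take a gamble that costs 3 dollars with probability $p$ and 1 dollar otherwise. The expected loss of the gamble minus that of the sure option is

$$(6p-2)2^x-(1-2p)\ \text{ if } L(x)=x+2^x,\qquad 1-2(1-2p)(x+2)\ \text{ if } L(x)=x^2.$$

In both cases you change your mind at most once. Now let $p$ have denominator at most $2^n$. In the first case, any switch happens by $x=n$. In the second case, $p=\frac12-2^{-n}$ puts the switch at $x=2^{n-2}-2$. This contrast separates the first two classes below.

Throughout, **$L$ is nondecreasing and $L(x)=O(K^x)$ for some $K\ge1$.** Without the growth condition, retrying an action that can fail would have infinite expected loss, however small the failure probability.

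For a polynomial $f(z)=\sum f_iz^i$ and a sequence $u$, write $(f*u)(x)=\sum f_iu(x+i)$. We call $u$ a *linear recurrence sequence* (LRS) if it is rational-valued and $(\chi*u)(x)=0$ for some nonzero $\chi\in\mathbb Q[z]$ and all large $x$. Equivalently, $\sum u(x)z^x\in\mathbb Q(z)$. The monic $\chi$ of least degree is the *minimal polynomial* of $u$, and its roots are the *characteristic roots*. For large $x$ we have $u(x)=\sum_\alpha p_\alpha(x)\alpha^x$, where the degree of the polynomial $p_\alpha$ is one less than the multiplicity of the root $\alpha$ [9].

An algebraic number is *dominant* if it is real, positive, and larger than the modulus of each of its other conjugates. Positive rational numbers are dominant, and so are powers of dominant numbers. We say that $L$ has *Perron type* if it is an LRS and each characteristic root has a positive integer power that is conjugate to a dominant number. This condition is automatic for positive rational roots. We distinguish three classes.

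- **Class I:** $L$ has Perron type, and all characteristic roots of $\Delta L$ are simple.
- **Class II:** $L$ has Perron type, and $\Delta L$ has a repeated characteristic root.
- **Class III:** $L$ does not have Perron type.

A *lottery* is a random cost with finitely many positive integer outcomes and rational probabilities. Comparing two lotteries can isolate any component of the marginal loss.

LEMMA 1. *(a) If $\Delta L$ and $u$ are LRSs and the minimal polynomial of $u$ divides that of $\Delta L$, then $u(x)=(f*\Delta L)(x)$ for all large $x$, for some $f\in\mathbb Q[z]$ with $f(0)=0$.*

*(b) For every nonzero $f\in\mathbb Q[z]$ with $f(0)=0$, there are lotteries $A,B$ and a rational $t>0$ with $(f*\Delta L)(x)=t\,[\mathbb E L(x+A)-\mathbb E L(x+B)]$.*

PROOF. (a) Identify sequences that agree for large $x$, and let $\chi$ be the minimal polynomial of $\Delta L$. The rational solutions of $\chi*u=0$ form a space of dimension $\deg\chi$. The shifts $z^i*\Delta L$ with $1\le i\le\deg\chi$ are independent by minimality, so they span this space.

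(b) We have $f*\Delta L=\mu*L$ for $\mu(z)=(z-1)f(z)$. The coefficients of $\mu$ sum to zero. Normalize their positive and negative parts to obtain $A$ and $B$. □

## 3. GOAL-DIRECTED MDPS

A GDMDP has finitely many states, some of which are goal states, and finitely many actions in each non-goal state. Action $a$ leads from $s$ to $s'$ with rational probability $P(s'|s,a)$ and at integer cost $c(s,a,s')\ge1$. Execution starts in a non-goal state $s^0$ and ends in a goal state. Policies may be randomized and depend on the history.

Let $X$ be the total cost. If no goal is reached, we set $X=\infty$ and use $L(\infty)=\lim L(x)$. An agent in state $s$ that has spent $x$ and follows policy $\sigma$ has expected loss $V^\sigma(s,x)=\mathbb E^\sigma_s L(x+X)$. By monotone convergence, this is the negative of the expected utility in [12]. The optimal values $V^*=\inf_\sigma V^\sigma$ equal $L(x)$ in goal states and otherwise satisfy

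$$V^*(s,x)=\min_a\sum_{s'}P(s'|s,a)\,V^*\big(s',x+c(s,a,s')\big).\tag{1}$$

As in [12], we consider only instances with finite optimal values: $V^*(s,0)<\infty$ for all non-goal states $s$.

The size $N$ of an instance counts probabilities in binary and costs in unary. A transition of cost $c$ can be replaced by a chain of $c$ transitions of cost one, so this model is equivalent to the unit-cost model.

## 4. PLANNING OBJECTIVES

Each fixed $L$ gives two computational problems. VALUE asks for $V^*(s^0,0)$ as a quotient of two binary integers. ACTION asks whether a given action attains the minimum in Eq. (1) at $(s^0,0)$. Algorithms may depend on $L$ in any way.

THEOREM 2. *Let $L$ be nondecreasing and of at most exponential growth.*

1. *In Class I, VALUE and ACTION can be solved, and an optimal policy can be found, in polynomial time.*
2. *In Class II, the same can be done in exponential time. ACTION is EXPTIME-complete, even for unit costs, at most two actions per state, and a number of states that depends only on $L$.*
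3. *In Class III, there are unit-cost GDMDPs $\mathcal M_q$ of size $O(\log q)$, all with the same transition graph, such that for infinitely many integers $q$ the optimal value of $\mathcal M_q$ is irrational or needs more than $q^{1/3}$ bits.*

*Consequently, VALUE can be solved in polynomial time if and only if $L$ is in Class I.*

The last sentence follows from the three parts. In Class II, an algorithm for VALUE decides ACTION: compare the optimal value with that of a new initial state that offers only the given action. The time hierarchy theorem gives P $\ne$ EXPTIME. In Class III, the answer cannot even be printed in polynomial time.

Sections 5 and 6 prove the upper bounds, Section 7 proves the hardness in part 2, and Section 8 proves part 3.

## 5. INDUCTIVE FOUNDATION

Let $L$ have Perron type. We look for a simple policy that is optimal once enough has been spent, and we bound how much is enough. Constants in this section depend only on $L$.

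If $L$ is bounded, we subtract its limit, which is rational. Then $L\le0$, $L(\infty)=0$, and all characteristic roots have modulus less than one. If $L$ is eventually constant, all policies are eventually optimal, so we may set this case aside.

Choose $d$ such that the $d$-th power of every characteristic root is conjugate to a dominant number. Write $x=dk+r$ with $0\le r<d$, and call $k$ the *level*. For all $k$ beyond a constant $k_1$,

$$L(dk+r)=\sum_{\lambda\in\Lambda}\sum_{j=0}^{J_\lambda}\ell_{\lambda,j}(r)\,k^j\lambda^k .$$

Here $\Lambda$ consists of $d$-th powers of characteristic roots, and each $\ell_{\lambda,J_\lambda}(r)$ is nonzero for some $r$. The coefficients lie in a fixed Galois extension $\mathbb K$ of $\mathbb Q$. Since $L$ is rational-valued and the expansion is unique, they are *equivariant*: every automorphism $\phi$ of $\mathbb K$ maps the coefficient with index $(\lambda,j)$ to the one with index $(\phi\lambda,j)$.

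An index $(\lambda,j)$ is *dominant* if $\lambda$ is. We order the dominant indices by decreasing $\lambda$ and then by decreasing $j$. Their coefficients are real, and they determine the eventual sign.

LEMMA 3. *Let $f(k)=\sum c_{\lambda,j}k^j\lambda^k$ have equivariant coefficients. If all dominant coefficients vanish, then $f=0$. Otherwise $f(k)\sim c_{\lambda,j}k^j\lambda^k$ for the first dominant index with $c_{\lambda,j}\ne0$. If all nonzero coefficients have modulus in $[2^{-B},2^B]$ with $B\ge1$, then $f(k)$ has the sign of this coefficient for all $k\ge 2^{O(B)}$. If only terms with $j=0$ occur, then $k\ge O(B)$ suffices.*

PROOF. If $c_{\lambda',j'}\ne0$, then the dominant conjugate $\lambda''$ of $\lambda'$ has $c_{\lambda'',j'}\neq0$, and $|\lambda'|<\lambda''$ unless the two are equal. This proves the first claim. It also shows that every other nonzero term has either the same base and a lower power of $k$, or a base of smaller modulus. Relative to the leading term, these are at most $2^{2B}/k$ and $2^{2B}k^{O(1)}\theta^k$, respectively, for a constant $\theta<1$. □

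Let $(\lambda_1,J)$ be the first dominant index and let $\kappa_r=\ell_{\lambda_1,J}(r)$. Suppose that $L$ is unbounded. Dividing $L(dk)\le L(dk+r)\le L(dk+d)$ by $k^J\lambda_1^k$ gives $\kappa_0\le\kappa_r\le\lambda_1\kappa_0$ in the limit. Thus all $\kappa_r$ are positive. Moreover, either $\lambda_1>1$, or $\lambda_1=1$, $J\ge1$, and all $\kappa_r$ equal one number $\kappa$.

We now work with *pairs* $y=(s,r)$. A transition of cost $c$ leads from $(s,r)$ to $(s',r')$, where $r+c=de+r'$, and raises the level by its *carry* $e\ge0$. Any $d$ consecutive transitions have total carry at least one.

A *periodic policy* $\pi$ assigns an action to each non-goal pair. Let $M_\pi(\lambda)$ be the matrix on non-goal pairs with entries $P(y'|y,\pi(y))\lambda^e$. Call $\pi$ *stable* if $M_\pi(\lambda_1)$ has spectral radius less than one. Then the same holds for $M_\pi(\lambda)$ for all $\lambda\in\Lambda$.

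For a stable policy, the sum over paths that defines its value converges absolutely. Paths that avoid the goal have probability zero if $L$ is unbounded and contribute zero otherwise. Substituting the expansion of $L$ gives

$$V^\pi(y,k)=\sum_{\lambda,j} v_{\lambda,j}(y)\,k^j\lambda^k\qquad(k\ge k_1),$$

where $v_{\lambda,j}(s,r)=\ell_{\lambda,j}(r)$ in goal pairs and

$$v_{\lambda,j}(y)=\sum_{y'}P(y'|y,\pi(y))\,\lambda^e\sum_{i\ge j}\binom ij e^{i-j}v_{\lambda,i}(y')\tag{2}$$

otherwise. Solving for decreasing $j$ shows that this system has a unique solution, which is therefore equivariant. Its entries have polynomial bit length in a fixed basis of $\mathbb K$, since they result from a constant number of linear systems and the costs are unary.

The *advantage* of action $a$ over $\pi$ is

$$\mathrm{adv}_{y,a}(k)=\sum_{y'}P(y'|y,a)V^\pi(y',k+e)-V^\pi(y,k).$$

Since values are losses, a positive advantage means that $a$ is worse. The advantage also has equivariant coefficients of polynomial bit length.

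LEMMA 4. *One can find in polynomial time a stable periodic policy such that, for all $y$ and $a$, the first nonzero dominant coefficient of $\mathrm{adv}_{y,a}$, if there is one, is positive.*

PROOF. We process the dominant indices in order and discard actions along the way. Once the coefficients with earlier indices are fixed, Eq. (2) has the form $v=b_\pi+M_\pi(\lambda)v$, where row $y$ depends only on the action chosen at $y$. Consider the equation

$$u(y)=\min_a\big[b_a+M_a(\lambda)u\big](y),\tag{3}$$

with the minimum taken over the surviving actions. We show below that it has a solution $u$ for which every policy made of minimizing actions is stable. All such policies then have coefficient $u$, and we discard all other actions.

This solution is the unique optimum of the linear program that maximizes $\sum_y v(y)$ subject to $v(y)\le[b_a+M_a(\lambda)v](y)$ for all surviving actions. Indeed, every feasible $v$ satisfies $v\le(I-M_\pi(\lambda))^{-1}b_\pi=u$ for a minimizing policy $\pi$. Linear programs over a fixed real number field can be solved in polynomial time [3].

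If all surviving policies are stable, then Eq. (3) is the optimality equation of a transient decision problem and has a solution by policy iteration [19]. It thus suffices to reach this situation.

*Bounded $L$.* The row sums of $M_\pi(\lambda_1)^d$ are at most $\lambda_1<1$, so all policies are stable from the start.

*Unbounded $L$ with $\lambda_1=1$.* Stable policies are those that reach the goal with probability one. They all have $v_{1,J}=\kappa$, and all advantages have coefficient zero at $(1,J)$. At the next index $(1,J-1)$, Eq. (3) is a stochastic shortest path problem with step costs $J\kappa e$. A stable policy exists because the optimal losses are finite. Every unstable policy has infinite cost from some pair. Under these two conditions, the optimality equation has a solution and all minimizing policies reach the goal with probability one [5].

*Unbounded $L$ with $\lambda_1>1$.* Let $u(y)$ be the infimum over all policies of $\mathbb E[\kappa_{r}\lambda_1^{\bar e}]$, where $r$ is the final residue, $\bar e$ is the total carry, and runs that never stop count as infinite. It is positive. It is finite because the optimal losses are finite and $L(x)=\Omega(\lambda_1^{x/d})$. Conditioning on the first step shows that $u$ solves Eq. (3) at $(\lambda_1,J)$.

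For a minimizing policy, put $M=M_\pi(\lambda_1)$. We have $u=b_\pi+Mu$ with $b_\pi\ge0$, so $\mathrm{diag}(u)^{-1}M\,\mathrm{diag}(u)$ is substochastic. If its spectral radius were one, then some nonempty set of non-goal pairs would be closed under $\pi$. On that set, $u=M^du$ and the row sums of $M^d$ are at least $\lambda_1>1$. This is impossible at a pair where $u$ is smallest. Hence $\pi$ is stable.

Finally, choose any policy made of actions that survive all stages. The advantage of a surviving action has all dominant coefficients zero. The advantage of a discarded action has coefficient zero before the index at which it was discarded, and a positive coefficient at that index. □

THEOREM 5. *The policy $\pi$ of Lemma 4 is optimal at all levels $k\ge T$, where one can take $T=N^{O(1)}$ in Class I and $T=2^{N^{O(1)}}$ in Class II.*

PROOF. A nonzero element of $\mathbb K$ of polynomial bit length has modulus between $2^{-B}$ and $2^B$ for some $B=N^{O(1)}$. By Lemmas 3 and 4, all advantages are nonnegative for $k\ge 2^{O(B)}$.

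In Class I, we have $L(x)=cx+\sum c_\alpha\alpha^x$ for large $x$. The only possible index with $j>0$ is thus $(1,1)$, with $\ell_{1,1}(r)=cd$ for all $r$. If $c\ne0$, then $\pi$ reaches the goal with probability one and $v_{1,1}=cd$ everywhere. This term cancels in the advantages, so $k\ge O(B)$ suffices.

Now start any policy $\sigma$ at a level $k\ge T$. Let $\tau$ be the time at which it stops, and let $x_t$ be the amount spent at time $t$, including what was spent before the start. Levels never decrease, so the nonnegativity of the advantages gives

$$V^\pi(y,k)\le\mathbb E^\sigma[L(x_\tau);\tau\le t]+\mathbb E^\sigma[V^\pi(y_t,k_t);\tau>t].$$

If $L$ is bounded, the last term is nonpositive and the first tends to $V^\sigma(y,k)$.

If $L$ is unbounded, we may assume that $V^\sigma(y,k)$ is finite. Then $\tau<\infty$ almost surely and $L(x_\tau)$ is integrable. Since $V^\pi(y,k)=O(k^J\lambda_1^k)$ and all $\kappa_r$ are positive, we have $|V^\pi(y_t,k_t)|=O(1+|L(x_t)|)=O(1+|L(x_\tau)|)$. The last term tends to zero by dominated convergence.

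In both cases $V^\pi(y,k)\le V^\sigma(y,k)$. □

## 6. BACKWARD-INDUCTION METHOD

Theorem 5 supplies the starting values for the induction. Let $c_{\max}$ be the largest cost.

**Algorithm 1**

1. Compute $\pi$ and its coefficients by Lemma 4, and take $T$ from Theorem 5.
2. Set $V^*(s,x)=V^\pi(s,x)$ for $dT\le x<dT+c_{\max}$.
3. For $x=dT-1,\dots,0$, evaluate Eq. (1) in all non-goal states and record the minimizing actions.
4. Return $V^*(s^0,0)$ and the policy that uses the recorded actions while $x<dT$ and follows $\pi$ afterward.

The returned policy reaches a goal or the region $x\ge dT$ within $dT$ steps, so it is optimal by induction.

The values in Step 2 are rational by equivariance and have bit length polynomial in $N$ and $T$. The required values of $L$ have a common denominator of such length as well. Each iteration of Step 3 only averages and compares earlier numbers, and it multiplies their common denominator by a number with $O(N)$ bits. The running time is thus polynomial in $N$ and $T$. This proves the upper bounds in Theorem 2.

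For $U(w)=w-D\gamma^w$ with fixed rational $D$ and $\gamma$, an integer initial wealth level $w_0$ changes only the coefficients $\ell_{\lambda,j}$, which then have $O(1+|w_0|)$ bits. The running time is therefore polynomial in $N+|w_0|$.

## 7. DISTANT SWITCHES

In the repair example, the quadratic loss allowed a short description of an exponentially distant switch. We now show that such a switch can start a computation. Backward induction then performs a step of this computation for every few levels that it passes.

A *probe* with spacing $d\ge2$ consists of an integer $x_0\ge1$ and lotteries $A,B$. Write $A(k)=\mathbb EL(x_0+dk+A)$, define $B(k)$ likewise, and put $\delta(k)=A(k)-B(k)$. The probe has *depth* $T$ if $\delta(k)>0$ for $0\le k\le T$ and $\delta(k)<0$ for $k>T$.

LEMMA 6. *Fix a Turing machine, $d\ge2$, and $K\ge1$. There are a constant $c$ and a polynomial-time map from an input word $\xi$ and a probe, written in binary, to a GDMDP with the following property. Suppose that $L(x)=O(K^x)$, the machine halts on $\xi$ after $t$ steps, and the probe has depth $T\ge c(t+1)$. Then all values are finite, and the unique optimal initial action is action 1 if the machine accepts and action 2 if it rejects.*

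*The GDMDP has at most two actions per state. It has one goal state per outcome of the lotteries and a constant number of other states. Its costs are $1$, $d-1$, $x_0$, and these outcomes.*

PROOF. We first express the computation as a recurrence of the form

$$z(k)=\varepsilon\big[\,Cz(k+1)+C'|z(k+1)|+\delta(k)\,b\,\big]\tag{4}$$

in a fixed dimension $n$, where absolute values are taken componentwise. The vector $b$ has entries in $\{0,1\}$, and the entries of $C$ and $C'$ are bounded in modulus by a constant $H\ge1$. The construction works for every $\varepsilon>0$. We then realize Eq. (4) in a GDMDP.

*The machine.* Replace the Turing machine by one with two binary stacks whose halting states loop. This slows it down by a constant factor. Following [17], encode the stack $\beta_1\beta_2\dots$ as $q=\sum_i(2\beta_i+1)4^{-i}$, and let $[v]=\max(0,\min(v,1))$. The stack operations become:

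- test for nonemptiness: $[4q]$;
- read the top symbol: $[4q-2]$;
- push $\beta$: $(q+2\beta+1)/4$;
- pop: $4q-2[4q-2]-1$.

Encode the control state by zero-one flags. Conjunctions of flags are minima, and negations are differences from 1. The new content of a stack is the sum, over all rules, of the minimum of the rule's flag and $[q']$, where $q'$ is the content that the rule would produce.

Store the constant 1 in a coordinate of its own. Since $\max(v,v')=(v+v'+|v-v'|)/2$, one machine step is now a composition of a fixed number $h'$ of *layers*, that is, maps of the form $v\mapsto Cv+C'|v|$. Give the input of each layer its own block of coordinates. Let $\Psi$ apply each layer to its block and write the result into the cyclically next block.

Let $u_\xi$ hold the initial configuration in the first block and zero elsewhere. Its entries lie in $[0,1]$ and have $O(|\xi|+1)$ bits. The first block of $\Psi^i(u_\xi)$ is the configuration after $i/h'$ steps if $h'$ divides $i$, and it is zero otherwise. The map $\Psi$ is a single layer, and layers commute with multiplication by nonnegative scalars.

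*The starting pulse.* Put $z_1(k)=\varepsilon\delta(k)$ and $z_2(k)=\varepsilon z_1(k+1)$. A fixed number $h$ of layers, with coordinates of their own, computes $\max(0,\min(z_1,-z_2))$. In Eq. (4), their output is

$$z_*(k)=\varepsilon^h\max\big(0,\min(\varepsilon\delta(k+h),-\varepsilon^2\delta(k+h+1))\big).$$

This is positive at $k=T-h$ and zero everywhere else. Add coordinates $u$ and $z_{\rm out}$ that vanish for $k\ge T-h$ and satisfy

$$u(k)=\varepsilon\big[\Psi(u(k+1))+z_*(k+1)u_\xi\big],$$
$$z_{\rm out}(k)=\varepsilon\big[z_{\rm out}(k+1)+u_{\rm acc}(k+1)-u_{\rm rej}(k+1)\big],$$

where $u_{\rm acc}$ and $u_{\rm rej}$ are the two halting flags in the first block. Then $u(T-h-1-i)$ is a positive multiple of $\Psi^i(u_\xi)$. For a suitable constant $c$, it follows that $z_{\rm out}(0)>0$ if the machine accepts and $z_{\rm out}(0)<0$ if it rejects. We have obtained a solution of Eq. (4) with $z(k)=O(K^{dk})$.

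*The GDMDP.* Fix a positive rational $\eta<1/(2K^d)$ and let $\varepsilon=\eta/(3nH)$. The *main states* are $0$ and $i^+,i^-$ for $1\le i\le n$. Each main state has a *relay*, which moves to it at cost $d-1$. Each $j$ has a *choice state*, whose two actions move to $j^+$ and $j^-$ at cost $d-1$. The single action of $i^\pm$ does the following.

- For each $j$, it moves with probability $\varepsilon|C_{ij}|$ and at cost 1 to the relay of $j^\pm$ if $C_{ij}>0$, and to the relay of $j^\mp$ if $C_{ij}<0$.
- For each $j$, it moves with probability $\varepsilon(H\mp C'_{ij})$ and at cost 1 to the choice state of $j$.
- It moves at cost 1 to the relay of $0$, with the probability that brings the total so far to $\eta$.
- It pays lottery $A$ and stops with probability $\frac{1-\eta}2\pm\varepsilon b_i$. It pays lottery $B$ and stops with probability $\frac{1-\eta}2\mp\varepsilon b_i$.

State $0$ follows the same rules with $C_{ij}=C'_{ij}=b_i=0$. The choice of $\varepsilon$ makes all probabilities nonnegative.

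Since $\eta K^d<1$, the recurrence

$$o(k)=\eta\,o(k+1)-\varepsilon H\sum_j|z_j(k+1)|+\tfrac{1-\eta}2\big(A(k)+B(k)\big)$$

has a solution $o(k)=O(K^{dk})$, given by a convergent series. We claim that

$$V^*(0,x_0+dk)=o(k),\qquad V^*(i^\pm,x_0+dk)=o(k)\pm z_i(k).\tag{5}$$

With these values at level $k+1$, the choice state of $j$ is worth $o(k+1)-|z_j(k+1)|$. The action of $i^\pm$ at level $k$ is then worth

$$o(k)\pm\varepsilon\Big[\sum_jC_{ij}z_j(k+1)+\sum_jC'_{ij}|z_j(k+1)|+b_i\delta(k)\Big]=o(k)\pm z_i(k),$$

and the action of state $0$ is worth $o(k)$. So the claimed values satisfy Eq. (1).

The true values are finite and $O(K^{dk})$, because every policy survives each level with probability $\eta$. The largest discrepancy between true and claimed values at level $k$ is at most $\eta$ times that at level $k+1$. Iterating this bound proves Eq. (5).

Finally, let actions 1 and 2 of the initial state lead at cost $x_0$ to the main states ${\rm out}^-$ and ${\rm out}^+$. Their losses are $o(0)-z_{\rm out}(0)$ and $o(0)+z_{\rm out}(0)$. □

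PROOF OF THE HARDNESS IN THEOREM 2. Let $\alpha$ be a repeated characteristic root of $\Delta L$, with conjugates $\alpha_i$, and put $g(x)=\sum_i\alpha_i^x$. The square of the minimal polynomial of $\alpha$ divides the minimal polynomial of $\Delta L$. By Lemma 1(a), there are fixed polynomials $f_0,f_1$ with

$$(f_0*\Delta L)(x)=g(x),\qquad (f_1*\Delta L)(x)=x\,g(x)$$

for large $x$. Choose $d\ge2$ such that $\alpha^d$ is conjugate to a dominant number. Then $g(dk)>0$ for large $k$. Fix a sufficiently large multiple $x_0$ of $d$.

Given $T$, put $\theta=x_0+dT+\frac12$ and apply Lemma 1(b) to $\theta f_0-f_1$. The resulting $\delta(k)$ is a positive multiple of $(\theta-x)g(x)$ at $x=x_0+dk$. This is a probe of depth $T$ whose outcomes are bounded by a constant and whose probabilities have $O(\log T)$ bits.

Apply Lemma 6 to a machine for a fixed EXPTIME-complete language, with $T=2^{|\xi|^{O(1)}}$. All costs are bounded by a constant, so replacing them by unit costs leaves the number of states bounded by a constant. □

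## 8. THE LENGTH OF OPTIMAL VALUES

Consider an action that costs one dollar and has to be repeated with probability $1/q$. Its expected loss is $(q-1)F(1/q)$, where $F(z)=\sum_{x\ge1}L(x)z^x$. An exact planner must therefore evaluate the generating function of the loss. The next lemma shows that only rational functions always give short answers. Its proof combines Schneider's auxiliary-polynomial method with Hilbert's irreducibility theorem. Related counting results appear in [7, 18].

LEMMA 7. *Let $F$ be holomorphic near $0$. Suppose that, for all large integers $q$, the number $F(1/q)$ is rational, with numerator and denominator of at most $2q^{1/3}$ bits. Then $F\in\mathbb Q(z)$.*

PROOF. Let $F$ be holomorphic on a neighborhood of the disc $|z|\le R$. Take a large even $n$ and put $m=n^2/2$. We seek a nonzero $Q\in\mathbb Z[z,y]$, of degree less than $n$ in each variable, such that $\Phi(z)=Q(z,F(z))$ vanishes at $1/q$ for $m<q\le2m$.

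After clearing denominators, these are $m$ linear equations in $2m$ unknowns, with integer coefficients of modulus $\exp(O(nm^{1/3}))=\exp(O(m^{5/6}))$. Siegel's lemma [6] states that such a system has a nonzero integer solution bounded by $2m$ times its largest coefficient. Hence $|\Phi|\le\exp(O(m^{5/6}))$ on the disc.

Suppose that $q>2m$ is the least integer with $\Phi(1/q)\ne0$. Then $\Phi$ vanishes at the points $1/j$ with $m<j<q$, and there are at least $(q-1)/2$ of them. Divide $\Phi$ by $\prod_j(z-1/j)$ and apply the maximum principle. For large $m$ we have $(1/m)/(R-1/m)\le\frac12$, so

$$|\Phi(1/q)|\le\exp(O(m^{5/6}))\cdot2^{-(q-1)/2}.$$

However, $\Phi(1/q)$ is a nonzero rational number whose denominator is at most $q^n2^{2nq^{1/3}}=\exp(O(q^{5/6}))$, since $n\le\sqrt q$. The implied constants do not depend on $m$ or $q$, so the two bounds conflict for large $m$.

Thus the zeros of $\Phi$ accumulate at $0$, and $\Phi=0$. Some irreducible factor $Q_0$ of $Q$ then satisfies $Q_0(z,F(z))=0$, and it has positive degree in $y$. By Hilbert's irreducibility theorem [6], $Q_0(1/q,y)$ is irreducible over $\mathbb Q$, with the same degree in $y$, for infinitely many positive integers $q$. It has the rational root $F(1/q)$, so this degree is one. □

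PROOF OF PART 3 OF THEOREM 2. If $L$ is not an LRS, let $\mathcal M_q$ consist of the repeated action above, for $q>K$. Its generating function is not in $\mathbb Q(z)$, so Lemma 7 gives the claim.

Otherwise, $L$ has a characteristic root $\alpha$ none of whose positive integer powers is conjugate to a dominant number. Since $\alpha\ne1$, it is also a characteristic root of $\Delta L$. Put $g(x)=\sum_i\alpha_i^x$, summing over the conjugates of $\alpha$. Lemma 1 gives lotteries $A,B$ such that $\mathbb EL(x+A)-\mathbb EL(x+B)$ is a fixed positive multiple of $g(x)$ for large $x$.

Let $\mathcal M_q$ consist of the repeated action followed by a choice between $A$ and $B$, with the costs expanded into unit costs. Its optimal value is

$$(q-1)\sum_{x\ge1}q^{-x}\min\big(\mathbb EL(x+A),\,\mathbb EL(x+B)\big).$$

Suppose that this is rational, with at most $q^{1/3}$ bits, for all large $q$. By Lemma 7, the minimum is an LRS. Subtracting it from the LRS $\mathbb EL(x+A)$ shows that $\max(g,0)$ is an LRS. By the Skolem–Mahler–Lech theorem [9], the zero set of an LRS is eventually periodic. Hence $\{x:g(x)>0\}$ is eventually periodic, say with period $m$.

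By simultaneous Diophantine approximation, there are infinitely many $k$ for which all $\alpha_i^{mk}$ have positive real part. So $g(mk)>0$ for infinitely many $k$, and thus for all large $k$. Pringsheim's theorem states that a power series with eventually nonnegative coefficients is singular at its radius of convergence. Applied to

$$\sum_k g(mk)z^k=\sum_i\frac1{1-\alpha_i^mz},$$

it shows that $\rho=\max_i|\alpha_i|^m$ is itself a conjugate of $\alpha^m$.

We finish with an argument in the manner of Boyd [8]. Let $Z$ be the set of conjugates of $\rho$ that have modulus $\rho$, and let $t=|Z|$. The set is closed under complex conjugation, so its product is $\pm\rho^t$. Take $\zeta\in Z$ and a Galois automorphism $\phi$ with $\phi(\rho)=\zeta$. For $\omega\in Z$, the identity $\omega\bar\omega=\rho^2$ gives $|\phi(\omega)|\,|\phi(\bar\omega)|=\rho^2$. Neither factor exceeds $\rho$, so $\phi(\omega)\in Z$.

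Thus $\phi$ permutes $Z$ and fixes its product, which gives $\zeta^t=\rho^t$. It follows that $\rho^t$ is dominant. It is conjugate to $\alpha^{mt}$, contrary to the choice of $\alpha$. □

## 9. EXAMPLES

Table 1 applies Theorem 2 to some loss functions. All parameters are rational and chosen so that $L$ is nondecreasing, the leading coefficients are nonzero, and the bases $\beta,\beta'$ are positive and different from 1. The first four rows are Bell's one-switch families [4].

**Table 1: Classification of Some Loss Functions**

| Loss $L(x)$ | Class | Exact planning |
|---|---|---|
| $ax+b\beta^x$ | I | polynomial time |
| $a\beta^x+b\beta'^x$ | I | polynomial time |
| $ax^2+bx$ | II | EXPTIME-complete |
| $(ax+b)\beta^x$ | II | EXPTIME-complete |
| rational-valued and eventually linear | I | polynomial time |
| $-1/x$ or $-1/(1+2^x)$ | III | values irrational or long |
| $10^x+\mathrm{Re}\,(3+4i)^x$ | III | values irrational or long |

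The two sequences in the sixth row are not LRSs, because their denominators involve infinitely many primes. The last row is an LRS, but no positive power of $3+4i$ is real.

For power and logarithmic losses, the obstacle does not depend on how values are represented.

COROLLARY 8. *ACTION is EXPTIME-hard for $L(x)=\log x$ and for $L(x)=x^a$ with any fixed rational $a>0$, $a\ne1$, even with unit costs and a fixed number of states.*

PROOF. For large $x$, the ratio $R(x)=\Delta L(x+2)/\Delta L(x+1)$ is a convergent power series in $1/x$ that begins with $1+(a-1)/x$, where $a=0$ for the logarithm. Beyond a constant $x_0$, it is therefore strictly monotone, with $|R(x+2)-R(x)|=\Omega(x^{-2})$.

In time polynomial in $\log T$, we can find a rational $\theta$ with $O(\log T)$ bits that lies strictly between $R(x_0+2T)$ and $R(x_0+2T+2)$. Lemma 1(b), applied to $\pm(z^2-\theta z)$, gives a probe with spacing 2 and depth $T$. Now apply Lemma 6. □

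Writing wealth levels or costs in binary raises the complexity by an exponential in the following two cases.

COROLLARY 9. *(a) Fix rational $D>0$ and $0<\gamma<1$, and let $U(w)=w-D\gamma^w$. If the integer initial wealth level and the costs are given in binary, then ACTION is EXPTIME-complete.*

*(b) Fix a nondecreasing $L(x)=(ax+b)\beta^x$ with rational parameters, $a\ne0$, $\beta>0$ and $\beta\ne1$. If the costs are given in binary, then ACTION is 2EXPTIME-complete.*

PROOF. The upper bounds follow by rewriting the input in unary and using Section 6. Both lower bounds use Lemma 6 with $x_0=1$ and $d=2$.

(a) Put $\beta=1/\gamma$ and $L(x)=-U(w_0-x)$, so that $\Delta L(x)=1+D(\beta-1)\beta^{x-w_0}$. Then $(\beta-z)*\Delta L=\beta-1$ and $(z-1)*\Delta L=D(\beta-1)^2\beta^{x-w_0}$. Fix a rational $\theta\in(\gamma,1)$. By Lemma 1(b), two lotteries that do not depend on $w_0$ have expected losses whose difference is a positive multiple of $1-\theta\beta^{x-w_0}$. This is positive for $x\le w_0$ and negative for larger integers $x$. The probe has depth $\lfloor(w_0-1)/2\rfloor$, which can be exponential in the input length.

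(b) The marginal loss has the double root $\beta$ and satisfies its recurrence for all $x$. As in Lemma 1(a), both $\beta^x$ and $x\beta^x$ have the form $f*\Delta L$. Multiplying $f$ by $z^n$ gives $\beta^{x+n}$ and $(x+n)\beta^{x+n}$, at the price of costs with $O(\log n)$ bits. Fix a prime $p$ that divides neither the numerator nor the denominator of $\beta$. Linear combinations with coefficients of $O(\log n)$ bits yield

$$(\beta^n+1/p-x)\,\beta^x\ \text{ if }\beta>1,\qquad(\beta^{-n}+1/p-x)\,\beta^{x+n}\ \text{ if }\beta<1.$$

In both cases the sign changes at a non-integer of size $2^{\Omega(n)}$. Taking $n=2^{|\xi|^{O(1)}}$ gives a probe of polynomial length and doubly exponential depth. □

## 10. CONCLUSIONS

For nondecreasing utility functions of at most exponential growth and unary integer costs, optimal values can be computed as fractions in polynomial time exactly when the loss is in Class I. Backward induction achieves this for the whole class. A repeated characteristic root of the marginal loss makes planning EXPTIME-complete, and failure of the Perron-type condition makes some optimal values irrational or exponentially long.

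These lower bounds concern exact planning and do not rule out good approximations. Part 3 of Theorem 2 also does not rule out symbolic representations of values, and it does not classify ACTION. Corollary 8 shows that ACTION is hard for power and logarithmic losses, but we leave its complexity open for the rest of Class III, including $L(x)=-1/(1+2^x)$.
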